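# The Price of Order in Q-Learning: In the Worst Case, Clipping Costs the Height of the Partial Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordered Q-learning (OQL) exploits a monotone optimal Q-function by clipping all comparable table entries after each update. It was proposed as a faster form of Q-learning. This work determines its finite-time cost.

Fix the discount factor and any partial order with $n$ state-action pairs and height $h\ge3$. The number of updates needed for sup-norm accuracy $\varepsilon$ is $\tilde\Theta(nh/\varepsilon^2)$, whereas plain Q-learning needs $\tilde O(n/\varepsilon^2)$. Here the worst case is taken over monotone problems and over visiting schedules balanced up to $\varepsilon^{-2}$ visits, and OQL uses the best stepsize rule that is non-increasing in time and visit count. Clipping with a margin removes the factor $h$.

The cause is a systematic bias. When any finite MDP is extended by a long age coordinate that is visited in order, OQL with a small constant stepsize learns the *worst-case* Bellman equation at all but the youngest ages.

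For one-step problems on a chain with independent uniform sampling, the noise law matters. Skewed Bernoulli rewards force $\Omega(n^2)$ updates for every non-increasing sequence of stepsizes. Under a common symmetric noise law, the time-averaged mean absolute error becomes small after a number of updates that does not depend on $n$.

## KEYWORDS

Monotone MDP, Ordered Q-learning, Sample Complexity, AoI, Last-Passage Percolation

## 1 INTRODUCTION

Control problems for batteries, queues and Age of Information (AoI) often have a monotone value function: more energy, or fresher data, never hurts. Fox, De Pellegrini and Altman [1] used this property in an edge-processing model to design Ordered Q-learning. After an entry is updated, larger states with a smaller estimate are raised to the new value, and smaller states with a larger estimate are lowered to it. The same operation underlies the leveling algorithm [2] and Monotone-ADP [3].

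The purpose is speed, since one sample now informs many states. However, the guarantees in [1–3] are asymptotic, and the evidence for speed is numerical. They leave open whether the benefit persists on large state spaces, where it is most needed.

Clipping transports noise as well as information. Suppose that the visits climb a chain of states. Each state starts from the largest value produced by its predecessors, so lucky samples accumulate and unlucky ones are forgotten. When the visits descend the chain, only the unlucky samples accumulate. An AoI counter descends its order by one state per slot.

**Main contribution.** This work quantifies this effect.

1. For every MDP with monotone $q_*$ and every regular visiting schedule, the bound obtained for OQL is at most $h$ times the one obtained for Q-learning, where $h$ is the number of elements in a longest chain. A margin removes this factor (Theorem 1).
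2. On every partial order with $h\ge3$, the factor $h$ is necessary in the worst case, for every non-increasing stepsize rule (Theorem 2). For a fixed discount factor, this settles the worst-case complexity in $n$, $h$ and $\varepsilon$ up to logarithms (Corollary 1).
3. On a long age coordinate visited in order, constant-step OQL approaches the solution of the worst-case Bellman equation, except at the youngest ages (Theorem 3).
4. For one-step problems on a chain, independent sampling does not remove the slowdown under sufficiently skewed rewards (Theorem 4). Under a common symmetric noise law, it yields an average-error guarantee independent of $n$ (Theorem 5).

Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 proves the sample complexity bounds. Sec. 5 identifies the equation learned on long chains, and Sec. 6 treats random sampling. Sec. 7 concludes, and two proofs are given in the appendices.

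**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $n$ | set of state-action pairs, its size |
| $\preceq$, $h$ | partial order on $\mathcal X$, its height |
| $\gamma$, $H$ | discount factor, $H=1/(1-\gamma)$ |
| $Q_t$, $e_t$ | table after $t$ updates, error $Q_t-q_*$ |
| $\alpha_t$, $\eta$ | stepsize, clipping margin |
| $p$, $m$ | visit frequency, allowed deficit of visits |

## 2 RELATED WORKS

Monotonicity results are common in energy-harvesting control [1, 9, 10]. Almost sure convergence of the clipping recursion is studied in [1–3], and a version of Q-learning with Euclidean projection in [4]. For one-step problems, the recursions of [1–3] coincide, so the lower bounds below concern their common operator.

The convergence argument of [1, App. D] adapts [5] and bounds each entry by its own noise (Lemma 5 there). The present analysis controls the additional noise that an entry inherits through clipping. To the best of my knowledge, no finite-time bounds were known for this operator. The results do not contradict convergence on a fixed state space with vanishing stepsizes.

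Finite-time bounds for plain asynchronous Q-learning appear in [6, 7] and are surveyed in [8]. Theorem 1 uses the shrinking-box phases of [5, 6]. Other estimators do benefit from monotonicity, for instance in contextual bandits [11]. The lower bounds here concern clipping, and are not information-theoretic limits.

Several tools are borrowed from probability. Tracing a value backward along a chain is the last-passage representation of queues in series [12]. The clipped table resembles the pushing particle systems of [13, 14], and Appendix A uses the classical first-moment bound on monotone subsequences. The worst-case Bellman equation, and a running-minimum rule designed to learn it, appear in [15].

## 3 SYSTEM MODEL

Consider a finite MDP with rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. A transition may lead to a terminal state of value zero. The set $\mathcal X$ carries a partial order, and $q_*$ is *monotone*: $x\preceq y$ implies $q_*(x)\le q_*(y)$.

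In [1], the two variants of OQL use different orders. With maximal age $M$ and battery capacity $B$, Threshold Q-learning has $h=M$ and Stairway Q-learning has $h=M+B$.

At step $t$, a pair $x_t$ is selected on the basis of the past, and a fresh outcome $(r_t,s'_t)$ is drawn from its law. Learning along a single trajectory is a special case. Starting from $Q_0\in[0,H]^{\mathcal X}$, let

$$v_t=(1-\alpha_t)Q_{t-1}(x_t)+\alpha_t\Big(r_t+\gamma\max_bQ_{t-1}(s'_t,b)\Big),$$

$$Q_t(x)=\begin{cases}v_t&x=x_t,\\ \max\{Q_{t-1}(x),\,v_t-\eta\}&x\succ x_t,\\ \min\{Q_{t-1}(x),\,v_t+\eta\}&x\prec x_t,\\ Q_{t-1}(x)&\text{otherwise.}\end{cases}\tag{1}$$

OQL is the case $\eta=0$, and Q-learning is the case $\eta=\infty$. A positive margin appears only in Theorem 1 and its consequences.

A *non-increasing stepsize rule* is $\alpha_t=a(t,N_t)\in[0,1]$, where $N_t$ counts the updates of $x_t$ up to time $t$ and $a$ is non-increasing in both arguments. This includes constant stepsizes and the polynomial visit-count stepsizes of [1].

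A schedule is *$(p,m)$-regular*, with $m\ge1$, if every pair is updated at least $pd-m$ times in every interval of $d$ steps. A cyclic sweep is $(1/n,1)$-regular. By a Chernoff bound, independent uniform sampling is $(1/(2n),\ln(nT^2/\delta))$-regular up to time $T$ with probability at least $1-\delta$.

**Structural properties.** The following facts are read directly from (1).

- The table stays in $[0,H]^{\mathcal X}$, and $Q_t$ is a non-decreasing function of $Q_{t-1}$.
- The property "$Q(x)\le Q(y)+\eta$ whenever $x\prec y$" is preserved. In particular, OQL keeps a monotone table monotone.
- Updates of other pairs never lower a maximal pair and never raise a minimal pair.

All norms are sup norms unless stated otherwise.

## 4 SAMPLE COMPLEXITY

### 4.1 Upper bound

**THEOREM 1.** *Let $q_*$ be monotone, $\varepsilon,\delta\in(0,1)$, $T\ge1$ and $\Lambda=\ln(2T/\delta)$. Set $k=1$ if $\eta\ge(\varepsilon/H+\alpha m)/6$, and $k=h$ otherwise. Use a constant stepsize*

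$$0<\alpha\le\frac1k\min\Big\{\frac{\varepsilon^2}{5H^4\Lambda},\ \frac1m\Big\}.$$

*With probability at least $1-\delta$, if the schedule is $(p,m)$-regular up to time $T$, then $\|Q_t-q_*\|\le\varepsilon$ for all $t$ such that*

$$\lceil3H\ln(H/\varepsilon)\rceil\,\lceil4/(\alpha p)\rceil\le t\le T.$$

Hence $\tilde O\big(\frac kp(H^5\varepsilon^{-2}+Hm)\big)$ updates suffice. The case $k=1$ includes Q-learning.

PROOF. Let $\xi_t=r_t+\gamma\max_bq_*(s'_t,b)-q_*(x_t)$. Put $\rho=\varepsilon/(6H)$ and $\kappa=\alpha H^2\Lambda/(8\rho)$. The assumption on $\alpha$ gives $k\kappa\le\rho$.

*i. Noise.* Given the past and $x_t$, the variable $\xi_t$ is centered and lies in an interval of length $H$. For $\lambda=8\rho/H^2$, Hoeffding's lemma shows that $e^{\lambda(\pm\xi_t-\rho)}$ has conditional mean at most one.

For each sign and each $u\le T$, multiply these factors over the updates of $x_u$ from time $u$ on, and apply Ville's maximal inequality. Since $2Te^{-\lambda\kappa/\alpha}=\delta$, with probability at least $1-\delta$ any $N$ successive updates of one pair up to time $T$ satisfy

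$$\alpha\Big|\sum\xi_u\Big|\le\kappa+\alpha\rho N.\tag{2}$$

The rest of the proof is deterministic.

*ii. Backward path.* Suppose that $\|e_u\|\le E$ for $t_0\le u\le T$, where $\varepsilon\le E\le H$. Put $\sigma=E/(3H)\in[2\rho,1/3]$ and $\ell=\gamma E+\sigma=E-2\sigma$. At a step $u>t_0$, each pair $y$ falls into one of three cases.

- If $y=x_u$, then $e_u(y)\le\max\{e_{u-1}(y),\ell\}+\alpha(\xi_u-\sigma)$.
- If $y$ is raised by $x_u\prec y$, then $e_u(y)\le e_u(x_u)-\eta$, because $q_*$ is monotone.
- Otherwise $e_u(y)\le e_{u-1}(y)$.

Start from a pair $x$ at a time $t\ge t_0+4/(\alpha p)$ and follow these inequalities backward, moving to $x_u$ in the second case. Stop at the first time $u_0$ at which the traced error is at most $\ell$, or at $u_0=t_0$.

The traced pairs form a chain, so the path consists of $K\le h$ segments whose time intervals partition $(u_0,t]$. A segment of duration $d$ contains $N\ge pd-m$ updates of its own pair. By (2), they contribute at most

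$$\kappa-\alpha\sigma N/2\le g-\alpha\sigma pd/2,\qquad g:=\kappa+\alpha\sigma m/2.$$

If $k=1$ by the margin condition, then $\eta\ge g$. So in either case

$$Kg-(K-1)\eta\le kg\le\sigma.$$

If the path stops below $\ell$, then $e_t(x)\le\ell+\sigma=E-\sigma$. If it reaches $t_0$, then

$$e_t(x)\le E+\sigma-\alpha\sigma p(t-t_0)/2\le E-\sigma.$$

The same argument applies to $-e_t$ with the order reversed.

*iii. Phases.* Every $\lceil4/(\alpha p)\rceil$ steps, the bound $E$ is therefore multiplied by $1-1/(3H)$, until it is at most $\varepsilon$. Initially $E=H$. □

### 4.2 Lower bound

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. Take any partial order with $n$ pairs and height $h\ge3$, and any integer $m\ge1$. Let $\gamma=0$, and let all rewards be independent fair bits. There is a periodic $(1/n,m)$-regular schedule on which OQL, started from $Q_0\equiv0$ or $Q_0\equiv1$, satisfies*

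$$\mathbb E\|Q_T-q_*\|\ge c\,\min\Big\{\frac1{\sqrt m},\ \frac{nh\sqrt m}{T}\Big\}$$

*for every non-increasing stepsize rule and every $T\ge1$.*

PROOF. Let $c_1\prec\dots\prec c_h$ be a longest chain. Its *bottom* $c_1$ is minimal and its *top* $c_h$ is maximal. In each round, every pair is updated in a block of $m$ consecutive steps. The blocks come in the order $c_2,\dots,c_h$, then the pairs off the chain, then $c_1$. All stepsizes are therefore deterministic.

Write $\Delta=\mathbb E\|e_T\|$ and $\xi_t=r_t-\frac12$. Assume that $\Delta\le1/(56\sqrt m)$, since otherwise the claim holds. Two standard consequences of the fourth-moment bound are used: for independent copies $\xi_i$,

$$\mathbb E\Big(\sum b_i\xi_i\Big)_+\ge\frac{\|b\|_2}{4\sqrt3},\qquad \mathbb P\Big(\sum b_i\xi_i\ge\frac{\|b\|_2}4\Big)\ge\frac3{32}.\tag{3}$$

*i. Errors at the two ends persist.* Let $\beta_1\ge\beta_2\ge\dots$ be the stepsizes of the top up to time $T$, and let $\omega_i=\beta_i\prod_{i'>i}(1-\beta_{i'})$. Let $\Pi_j$ be the product of the factors $1-\beta_i$ from round $j$ on. Other pairs never lower the top. So for any time $u$ in round $j$ before the top's block,

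$$e_T(c_h)\ge\Pi_j\,e_u(c_h)+\sum_{i\text{ from round }j\text{ on}}\omega_i\xi_i.\tag{4}$$

The reverse inequality holds for the bottom, with its own stepsizes. Its $i$-th update comes after the $i$-th update of the top, so its product is at least $\Pi_j$. By Jensen's inequality,

$$\Delta\ge\Pi_j\,\mathbb E\big(e_u(c_h)\big)_+,\qquad \Delta\ge\Pi_j\,\mathbb E\big(-e_u(c_1)\big)_+.\tag{5}$$

*ii. Choice of a round.* Taking $u=0$ in (5) gives $\Pi_1\le2\Delta<\frac12$ for either initial table. Then (3) and (4) give $\Delta\ge\|\omega\|_2/(4\sqrt3)-\Delta$, so $\|\omega\|_2\le14\Delta$. Consequently

$$\Pi_{j+1}-\Pi_j=\sum_{i\text{ in round }j}\omega_i\le14\sqrt m\,\Delta\le\tfrac14 .$$

Let $j$ be the first index with $\Pi_j\ge\frac12$. Then $j\ge2$ and $\Pi_j\le\frac34$, so the top's stepsizes from round $j$ on sum to at least $\frac14$.

The top is thus updated in round $j$ by time $T$. In particular $T>nm$, and at most $2T/(nm)$ rounds have started. Since the stepsizes are non-increasing, the top's stepsizes in round $j$ sum to some

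$$\tau\ge nm/(8T).$$

*iii. Accumulation along the chain.* Let $y_1$ be the error of the bottom at the start of round $j$. For $2\le k\le h-1$, let $y_k$ be the maximum of $y_{k-1}$ and of the errors taken by $c_k$ during its block in that round. The table is monotone and $q_*\equiv\frac12$. So after this block, clipping guarantees $e(c_l)\ge y_k$ for all $l>k$.

Let $b_1,\dots,b_m$ be the stepsizes in the block of $c_k$. They dominate the top's stepsizes in the same round term by term, so $\sum b_i\ge\tau$.

Put $\rho=1/(8\sqrt m)$. The error of $c_k$ starts at or above $y_{k-1}$. As long as it is at most $\rho$, its increments are at least $b_i(\xi_i-\rho)$. Hence

$$y_k\ge\min\{\rho,\ y_{k-1}+G_k\},\qquad G_k=\Big(\sum_ib_i(\xi_i-\rho)\Big)_+,$$

and by induction $y_{h-1}\ge\min\{\rho,\ y_1+\sum_kG_k\}$.

Since $\|b\|_2\ge\sum b_i/\sqrt m$, (3) gives $G_k\ge\rho\tau$ with probability at least $3/32$. The fraction of indices $k$ for which this happens is therefore at least $3/64$ with probability at least $3/64$. On that event,

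$$(y_{h-1})_++(-y_1)_+\ge\rho\min\{1,\ \tfrac3{64}(h-2)\tau\}.$$

Apply (5) to the top just before its block, and to the bottom at the start of the round. This gives

$$4\Delta\ge\tfrac3{64}\,\rho\min\{1,\ \tfrac3{64}(h-2)\tau\}.$$

Substituting the values of $\rho$ and the bound on $\tau$ proves the theorem. □

### 4.3 The price of order

**COROLLARY 1.** *Fix $\gamma$ and a partial order of height $h\ge3$. Let $Q_0\equiv0$ and let $\varepsilon$ be below an absolute constant. Consider the least $T$ for which some non-increasing stepsize rule gives $\mathbb E\|Q_T-q_*\|\le\varepsilon$ for all MDPs with monotone $q_*$ and all $(1/n,\varepsilon^{-2})$-regular schedules.*

*For OQL this number is $\tilde\Theta(nh/\varepsilon^2)$. For Q-learning, and for clipping with the margin of Theorem 1, it is $\tilde O(n/\varepsilon^2)$.*

PROOF. For the upper bounds, apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2H)$. For the lower bound, apply Theorem 2 with $m=\lfloor c^2/(4\varepsilon^2)\rfloor$, taking $c\le1$. For $\gamma>0$, let all transitions be terminal. □

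*Remark 1.* On a chain with $m=1$, the schedule of Theorem 2 is the trajectory of a cyclic counter. Reversing the order and replacing $Q$ and $r$ by $1-Q$ and $1-r$ turns it into an age counter that increments and resets. This single trajectory already requires $\Omega(n^2/\varepsilon)$ updates.

*Remark 2.* Exact ties in $q_*$ are not needed. Replace $r$ by $(1-\theta)r+\theta\varphi(x)$, where $\varphi:\mathcal X\to[0,1]$ is strictly increasing. For $\gamma=0$, both $q_*$ and every iterate change by at most $\theta$.

## 5 LEARNING THE WORST-CASE EQUATION

Theorem 2 uses the two ends of a chain as witnesses. This section shows that the bias can affect almost the whole table, and identifies its limit.

Take any finite MDP on $\mathcal S\times\mathcal A$ whose outcomes $(r,s')$ have finite support, each with probability at least $\pi_0$. Its *worst-case Q-function* is the unique solution of

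$$q_-(s,a)=\min_{(r,s')\in\operatorname{supp}(s,a)}\Big[r+\gamma\max_bq_-(s',b)\Big].$$

The *age extension* has states $(s,i)$ with $1\le i\le M$. Rewards and the next $s$ are as before, and the next age is independent and uniform. Pairs are comparable when they differ only in age, and younger pairs are larger. The optimal Q-function is $q_*(s,a)$ at every age, so it is monotone. A round consists of one *run* through the ages $1,\dots,M$ for each $(s,a)$ in turn.

**THEOREM 3.** *Let $\varepsilon,\delta\in(0,1)$, and run OQL on the age extension with a constant stepsize $0<\alpha\le\varepsilon/(4H^2)$. There are $i_0$ and $j_0$, independent of $M$, such that for all $M\ge2i_0$ and $j\ge j_0$, with probability at least $1-\delta$ the table at the end of round $j$ satisfies*

$$|Q((s,i),a)-q_-(s,a)|\le\varepsilon\qquad\text{for all }s,\ a\text{ and }i\ge i_0.$$

*With the other parameters fixed, $i_0$ and $j_0$ are $O(1/\alpha)$.*

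PROOF. *i. Lower bound.* Suppose that $Q\ge q_--E$ at the start of a round. By induction within the round, every new value satisfies $v_t\ge q_--(1-\alpha/H)E$. Every entry is overwritten by such a value during the round, and clipping only copies such values. So $E$ contracts by the factor $1-\alpha/H$ per round. After $\lceil(H/\alpha)\ln(H/\varepsilon)\rceil$ rounds, $Q\ge q_--\varepsilon$ surely.

*ii. Upper bound.* Let $R=\lceil H\ln(2H/\varepsilon)\rceil$ and $J=\lceil\alpha^{-1}\ln(4H^2/\varepsilon)\rceil$. Call an update *adverse* if its outcome attains the minimum defining $q_-$ and its next age is at least $i_0$. These events are independent and have probability at least $\pi_0/2$.

By a Chernoff bound, one can choose

$$i_0=O\Big(\big(J+\ln(R|\mathcal S||\mathcal A|/\delta)\big)/\pi_0\Big)$$

so that, with probability at least $1-\delta$, every run in the last $R$ rounds has at least $J$ adverse updates among its first $i_0-1$.

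Call an entry *old* if its age is at least $i_0$. Suppose that all old entries are at most $q_-+E$ when a run starts, with $E\ge\varepsilon/2$. Let $v_1,v_2,\dots$ be the values produced in the run, and let $w_i=\min\{H,v_1,\dots,v_i\}$.

Just before its update, the entry of age $i$ is at most $w_{i-1}$. No old entry increases during the first $i_0-1$ updates. So at each adverse update among them,

$$w_i\le(1-\alpha)w_{i-1}+\alpha(q_-+\gamma E).$$

Since $w_i$ never increases,

$$w_{i_0-1}\le q_-+\gamma E+H(1-\alpha)^J\le q_-+\gamma E+\varepsilon/(4H).$$

For every $i\ge i_0$ it follows that

$$v_i\le w_{i_0-1}+\alpha H\le q_-+E',\qquad E':=\gamma E+\varepsilon/(2H)\le E.$$

At the end of the run, each of its old entries equals one of these values. Thus the bound $E$ persists throughout the round, and $E'$ holds at its end.

The quantity $E-\varepsilon/2$ contracts by $\gamma$ per round. Starting from $E=H$, the last $R$ rounds give $E\le\varepsilon$. □

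Take $\alpha$ to be a small multiple of $1/\ln M$. After a suitable number $\Theta(\ln M)$ of rounds, Theorem 1 places Q-learning within $\varepsilon$ of $q_*$. On the same samples and with the same stepsize, OQL is within $\varepsilon$ of $q_-$ at all but $O(\ln M)$ ages.

The greedy policies can then differ sharply. Let $\gamma=0$, and let one action pay $1$ with probability $0.99$ and $0$ otherwise, while the other pays $0.1$ surely. For $\varepsilon<0.05$, OQL selects the second action at all old ages.

## 6 RANDOM SAMPLING

The bias above comes from the order of the visits, so it is natural to randomize that order. In this section $\mathcal X$ is the chain $\{1,\dots,n\}$, $\gamma=0$, and the $x_t$ are independent and uniform.

**THEOREM 4 (SKEWED NOISE).** *For every sufficiently small $\mu>0$ there are constants $c,C>0$, depending only on $\mu$, such that OQL with $Q_0\equiv0$ and independent Bernoulli$(\mu)$ rewards satisfies the following.*

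*i. For a constant stepsize $\alpha\in[C/n,\mu]$ and every $t\ge C/\alpha^2$, with probability at least $\frac12$ at least half of the states have $Q_t\ge3\mu$.*

*ii. For every deterministic non-increasing sequence $(\alpha_t)$ in $[0,1]$ and every $T\le cn^2$, one has $\mathbb E\|Q_T-q_*\|\ge\mu/4$.*

The proof is in Appendix A. By Theorem 1, at this accuracy $\tilde O(n^2)$ updates suffice for OQL and $\tilde O(n)$ for Q-learning. So the exponent in part ii is exact.

Under symmetric noise, upward and downward clipping balance each other, and the intended sharing of samples takes place.

**THEOREM 5 (SYMMETRIC NOISE).** *Let $r_t=q_*(x_t)+\xi_t\in[0,1]$, where $q_*$ is non-decreasing and the $\xi_t$ are independent with one symmetric law for all states. Let $Q_0$ be monotone, $\varepsilon\in(0,1/4]$ and $\alpha=\varepsilon^2/(120\ln(1/\varepsilon))$. For every $n$ and every $T\ge\alpha^{-2}\varepsilon^{-5}$, OQL satisfies*

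$$\frac1T\sum_{t<T}\mathbb E\Big[\frac1n\sum_{k=1}^n|Q_t(k)-q_*(k)|\Big]=O(\varepsilon),$$

*with an absolute implied constant.*

The proof is in Appendix B. Q-learning cannot have such a guarantee, because it needs $\Omega(n)$ updates to visit a constant fraction of the states. Theorem 4.i shows that the guarantee also fails for OQL without symmetry.

## 7 CONCLUSIONS

Clipping can make Q-learning much faster or much slower. In the worst case it multiplies the number of updates by the height of the order, up to logarithms, and no non-increasing stepsize rule avoids this. A margin of order $(1-\gamma)\varepsilon+\alpha m$ removes the factor while keeping the table monotone up to that margin.

The results have the following limits.

- The dependence on $1-\gamma$ in Theorem 1 and the exponent of $\varepsilon$ in Theorem 5 are not claimed to be sharp.
- Theorem 4 concerns constant accuracy, and its proof requires a very small $\mu$.
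- The lower bounds apply to the orders used in [1], but the hard instances are not its device model. They do not conflict with its experiments on small state spaces.

## REFERENCES

[1] A. Fox, F. De Pellegrini, and E. Altman. Learning optimal edge processing with offloading and energy harvesting. In *Proc. of ACM MSWiM*, pages 83–92, 2023. Version hal-04022507v2.

[2] H. Topaloglu and W. B. Powell. An algorithm for approximating piecewise linear concave functions from sample gradients. *Operations Research Letters*, 31(1), 2003.

[3] D. R. Jiang and W. B. Powell. An approximate dynamic programming algorithm for monotone value functions. *Operations Research*, 63(6), 2015.

[4] S. Kunnumkal and H. Topaloglu. Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm. *INFORMS Journal on Computing*, 20(2), 2008.

[5] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3), 1994.

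[6] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *JMLR*, 5, 2003.

[7] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *IEEE Trans. on Information Theory*, 68(1), 2022.

[8] Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, and Y. Yan. Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903, 2026.

[9] N. Sharma, N. Mastronarde, and J. Chakareski. Structural properties of optimal transmission policies for delay-sensitive energy harvesting wireless sensors. arXiv:1803.09778, 2018.

[10] E. T. Ceran, D. Gündüz, and A. György. Learning to minimize age of information over an unreliable channel with energy harvesting. arXiv:2106.16037, 2021.

[11] S. Chatterjee and S. Sen. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245, 2021.

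[12] P. W. Glynn and W. Whitt. Departures from many queues in series. *Annals of Applied Probability*, 1(4), 1991.

[13] D. Aldous and P. Diaconis. Hammersley's interacting particle process and longest increasing subsequences. *Probability Theory and Related Fields*, 103, 1995.

[14] A. Borodin and P. L. Ferrari. Large time asymptotics of growth models on space-like paths I: PushASEP. *Electronic Journal of Probability*, 13, 2008.

[15] M. Heger. Consideration of risk in reinforcement learning. In *Proc. of ICML*, 1994.

## A SKEWED NOISE

Rare unit rewards push the table up along increasing sequences of states, and frequent zero rewards push it down. Monotone subsequences have length of the order of the square root of the sample size. Upward steps are therefore weighted by $\sqrt\mu$ rather than $\mu$, and they prevail. The next lemma makes this precise.

**LEMMA 1.** *For every sufficiently small $\mu$ there is $C_0$ with the following property. Let $\alpha\in[C_0/n,1]$, and consider an interval of at least $C_0/\alpha^2$ steps with deterministic stepsizes in $[\alpha/2,\alpha]$, started from any monotone table in $[0,1]$.*

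*a. If $\alpha\le\mu$, then with probability at least $\frac12$ at least half of the states end with $Q\ge3\mu$.*

*b. In all cases, with probability at least $\frac12$, $Q(n)\ge3\mu$ at some time in the interval.*

PROOF. If $\alpha>\mu$, ten consecutive unit rewards at non-decreasing states bring $Q(n)$ to at least $1-(1-\mu/2)^{10}\ge3\mu$. Any ten given steps have this form with probability at least $\mu^{10}/10!$, so b holds for large $C_0$. If $\alpha\le\mu$, then b follows from a, which is proved next.

*i. Blocks and windows.* Put

$$\theta=8\mu,\qquad K=\lfloor8\theta/\alpha\rfloor,\qquad \ell=\lfloor n/K\rfloor,\qquad \nu=20/\mu,\qquad w=\lceil\nu n/\ell\rceil.$$

Split the chain into $K$ consecutive blocks of size $\ell$ or $\ell+1$, with the larger blocks on top. For large $C_0$, one has $\ell\ge\sqrt\nu$ and $20Kw\le C_0/\alpha^2$. Divide the last $20Kw$ steps into windows of $w$ steps.

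On these steps, let $P$ start from zero, follow the same updates, and be truncated at $\theta$ after each update. The update is monotone in the table, so $P\le Q$.

Fix a window. Let $X_i$ and $X_i'$ be the values of $P$ at the lowest state of block $i$, at the start and the end of the window. Let $D(i,j)$ be the length of the longest subsequence of the window's visited states that is non-increasing in time and lies in blocks $i,\dots,j$.

*ii. One window.* If $P(k)$ decreases at step $t$, then $x_t\ge k$ and $P_t(k)\ge P_{t-1}(x_t)-\alpha\theta$. Trace the lowest state of block $i\ge2$ backward through the window, moving to $x_t$ at each decrease. There are three cases.

- The path ends in a block $j>i$. Then $X_i'\ge X_j-\alpha\theta D(i,j)$.
- The path stays in block $i$, and block $i-1$ receives no unit reward in the window. Call this last event $F_i$. Then $X_i'\ge X_i-\alpha\theta D(i,i)$.
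- The path stays in block $i$, and a state $k$ of block $i-1$ receives a unit reward at time $u$. This puts all of block $i$ at or above $\min\{\theta,P_{u-1}(k)+\alpha/4\}$. Tracing $k$ backward from time $u-1$ gives some $j\ge i-1$ with

$$X_i'\ge\min\{\theta,\ X_j-\alpha\theta D(i-1,j)+\alpha/4\}-\alpha\theta D(i,i).$$

Define $z_i=\exp(10(i-8X_i/\alpha))$, and define $z_i'$ in the same way from $X_i'$. Let $W_{ij}=\exp(160\,\theta\,D(i-1,\max\{i,j\}))$. Then $z_1'\le e^{10}$, and for $i\ge2$,

$$z_i'\le W_{ii}\big(e^{10(i-K)}+z_i\mathbb 1_{F_i}\big)+\sum_{j>i}z_jW_{ij}e^{-10(j-i)}+\sum_{j\ge i-1}z_jW_{ij}e^{-10(j-i+2)}.\tag{6}$$

*iii. Moments.* A range of $d$ blocks has at most $2d\ell$ states. Counting the choices of times and of monotone state sequences gives

$$\mathbb P(D\ge r)\le\binom wr\binom{2d\ell+r-1}{r}n^{-r}\le\Big[e^2\Big(\frac{4d\nu}{r^2}+\frac{2\sqrt\nu}{r}\Big)\Big]^r.$$

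This is at most $e^{-r}$ for $r\ge50d\sqrt\nu$.

Take $\mu$ so small that $320\,\theta\cdot50\sqrt\nu\le1$. This is possible because $\theta\sqrt\nu=O(\sqrt\mu)$. Then

$$\mathbb EW_{ij}^2\le2e^d,\qquad d=\max\{i,j\}-i+2.$$

Moreover $\mathbb P(F_i)\le e^{-\mu w\ell/n}\le e^{-20}$.

The window is independent of the past. Summing (6) over $i$ and using Cauchy–Schwarz, the total $Z=\sum_iz_i$ satisfies

$$\mathbb E[Z'\mid\text{past}]\le\tfrac12Z+\tfrac12e^{11}.$$

Initially $Z\le Ke^{10K}$, so $\mathbb EZ\le e^{11}+1$ after $20K$ windows. With probability at least $\frac12$, the final $Z$ is at most $e^{12}$. On that event, $X_i'\ge\alpha(i-2)/8$ for all $i$.

For $i=\lceil K/2\rceil$, this is at least $\theta/2-\alpha\ge3\mu$. At least half of the states lie in this block or above it. □

PROOF OF THEOREM 4. Part i is Lemma 1.a.

For part ii, take $c$ small enough that $T\ge1$ forces $n\ge4$. The case $T=0$ is trivial. Since other states never raise the bottom,

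$$\mathbb E[\mu-Q_T(1)]\ge\mu\prod_{t\le T}(1-\alpha_t/n).$$

If the product exceeds $\frac14$, the claim follows. Otherwise $\sum_{t\le T}\alpha_t\ge3n/4$, and there is a final interval $I=(t_0,T]$ with $n/4\le\sum_{t\in I}\alpha_t\le n/2$.

Split $I$ into the intervals on which $\alpha_t\in(\alpha/2,\alpha]$, for $\alpha=1,\frac12,\frac14,\dots$ Let $A=16C_0$. If no level $\alpha\ge A/n$ lasted $C_0/\alpha^2$ steps, then

$$\sum_{t\in I}\alpha_t\le\frac{2C_0n}{A}+\frac{TA}{n}<\frac n4\qquad\text{whenever }T<\frac{n^2}{8A},$$

which is a contradiction. So Lemma 1.b applies, and with probability at least $\frac12$ the value $Q(n)$ reaches $3\mu$ during $I$.

Since other states never lower the top, the process

$$\big(Q_t(n)-\mu\big)_+\Big/\prod_{t_0<u\le t}(1-\alpha_u/n)$$

is a submartingale on $I$, and its denominator lies in $[\frac12,1]$. Optional stopping gives $\mathbb E(Q_T(n)-\mu)_+\ge\mu/2$. □

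## B SYMMETRIC NOISE

PROOF OF THEOREM 5. The assumptions imply $|\xi|\le\frac12$. Let $\Psi(y)=\mathbb E(\xi-y)_+$ and $\lambda=\varepsilon/(6\alpha)$. Define the convex function

$$\Phi(y)=\int_{-\infty}^y\min\{1,e^{\lambda(u-2\varepsilon)}\}\,du,$$

which takes values in $[0,2]$ on $[-1,1]$.

Fix the current table, with errors $e_k$. For $k\le l$, let $g=Q(l)-Q(k)\ge0$. An update at $k$ raises $l$ in expectation by $U_{kl}$. An update at $l$ lowers $k$ in expectation by $D_{kl}$. By symmetry of the noise,

$$U_{kl}=\alpha\Psi(g/\alpha+e_k),\qquad D_{kl}=\alpha\Psi(g/\alpha-e_l).$$

For $k=l$, these are the expected upward and downward moves of the updated entry. No entry moves by more than $\alpha$. So the expected one-step change of $\frac1n\sum_k\Phi(e_k)$ is at most

$$\frac1{n^2}\sum_{k\le l}\Big[\Phi'(e_l+\alpha)U_{kl}-\Phi'(e_k-\alpha)D_{kl}\Big].\tag{7}$$

*i. Terms with $e_l<\varepsilon$.* Each is at most $\alpha e^{-\lambda\varepsilon/2}=\alpha\varepsilon^{10}$.

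*ii. Terms with $e_l\ge\varepsilon$.* Each is at most $-\frac\varepsilon2\Phi'(e_k-\alpha)D_{kl}$. This is clear if $U_{kl}=0$.

If $U_{kl}>0$, then $g<\alpha$, and monotonicity of $q_*$ gives $e_k\ge e_l-\alpha\ge0$. Hence

$$\Phi'(e_l+\alpha)\le e^{3\lambda\alpha}\Phi'(e_k-\alpha)\le(1+\varepsilon)\Phi'(e_k-\alpha).$$

Also $y=g/\alpha+e_k\ge0$, so $\Psi(y)\le\frac12\mathbb P(\xi>y)$. It follows that

$$\Psi(g/\alpha-e_l)\ge\Psi(y-\varepsilon)\ge\Psi(y)+\varepsilon\,\mathbb P(\xi>y)\ge(1+2\varepsilon)\Psi(y).$$

Thus $D_{kl}\ge(1+2\varepsilon)U_{kl}$, and the two estimates together give the claimed bound.

*iii. Progress.* Let $b$ be the fraction of states with $e_k\ge3\varepsilon$. Sort their values $Q(k)$ into at most $2/(\alpha\varepsilon)$ bins of width $\alpha\varepsilon$. By Cauchy–Schwarz, at least $n^2b^2\alpha\varepsilon/4$ pairs $k\le l$ of these states share a bin.

For each such pair, $\Phi'(e_k-\alpha)=1$ and $D_{kl}\ge\alpha\Psi(-2\varepsilon)\ge2\alpha\varepsilon$. So (7) is at most

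$$-b^2\alpha^2\varepsilon^3/4+\alpha\varepsilon^{10}.$$

Summing over time gives

$$\frac1T\sum_{t<T}\mathbb E\,b_t^2\le\frac8{T\alpha^2\varepsilon^3}+\frac{4\varepsilon^7}\alpha=O(\varepsilon^2).$$

The time-averaged fraction of states with error at least $3\varepsilon$ is therefore $O(\varepsilon)$. Reversing the order and replacing $Q$ and $r$ by $1-Q$ and $1-r$ gives the same bound for errors at most $-3\varepsilon$. All errors are at most one in absolute value, which completes the proof. □
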